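# Le Cam meets Linsker: Generic Features for Tasks that Must Be Learnt

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Rooyen and Williamson showed that features are good for every decision problem exactly when the data can be reconstructed from them. Their guarantee is for a decision maker who knows the task. We ask what features cost when the task must be learnt from a training set that is itself seen only through the features. Without extra examples, every lossy feature map is as bad as possible in the worst case. With a fraction $\eta$ of extra examples, we determine exactly the worst case excess risk of every deterministic feature map, over all tasks, priors, bounded losses and sample sizes. To first order it is $\sqrt{H(X|Z)/2\eta}$, so the Infomax criterion is necessary as well as sufficient. For randomized features we obtain a characterization by a trimmed conditional entropy. For $k$ labels and reconstruction error $\epsilon$ we determine the worst case up to absolute constants.

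## 1 Introduction

Unsupervised features are built once and then handed to many learners. Each learner encodes its training set, discards the raw instances and fits a predictor to what remains. Which features can be used in this way without harm, whatever the task turns out to be?

Van Rooyen and Williamson (2014) call features $Z$ of data $X$ *generic* if they nearly preserve the Bayes risk of every decision problem. They prove that this happens if and only if $X$ can be decoded from $Z$ with small error probability $\epsilon$. Their stated motivation is learning, but the theorem concerns one instance and a known task. Applied to a training set of size $n$ it gives the bound $(n+1)\epsilon$, which is empty for large data sets.

We compare the two learners

$$
n\ \text{raw examples}\longrightarrow\text{predictor on }X,
\qquad
(1+\eta)n\ \text{encoded examples}\longrightarrow\text{predictor on }Z,
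$$

and call the largest possible difference in their risks the *learning gap*. To our knowledge this quantity has not been studied. We calculate it exactly for deterministic features (theorem 1). It is governed by the conditional entropy $H(X|Z)$, and can be close to $1$ for an optimal autoencoder with arbitrarily small reconstruction error. For randomized features we calculate it in the limit of small reconstruction error, which characterizes when it vanishes (theorem 2). Reconstruction does give a guarantee when there are few labels, but the sharp guarantee is of order $\sqrt\epsilon$ rather than $\epsilon$ (theorem 3).

## 2 The Supervised Learning Problem

All sets are finite and logarithms are natural. We write $\phi:X\rightsquigarrow Z$ for a Markov kernel, $D$ for relative entropy, $h$ for binary entropy, and $\mathrm{kl}(\alpha,\beta)$ for the relative entropy between Bernoulli distributions.

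Fix a distribution $\pi_X$ on $X$ and a feature map $\phi:X\rightsquigarrow Z$, and discard points of probability zero. Let $p(x|z)$ be the posterior and $\hat x(z)$ a mode of it. Put

$$
\epsilon=\Pr(x\ne\hat x(z)),\qquad \imath(x,z)=\ln\frac1{p(x|z)},\qquad H=\mathbb E\,\imath(x,z)=H(X|Z).
$$

We call $\epsilon$ the *reconstruction error*. Since $\imath(x,z)\ge 1-p(\hat x(z)|z)$, we have $\epsilon\le H$.

A *supervised problem* consists of a set $\Theta$ with a prior $\pi$, a task $P_\theta:X\rightsquigarrow Y$ for each $\theta\in\Theta$, and a loss $L:Y\times A\to[0,1]$. Nature draws $\theta\sim\pi$ and then independent triples

$$
x_i\sim\pi_X,\qquad (z_i,y_i)\sim\phi(x_i)\otimes P_\theta(x_i),\qquad i=0,1,2,\dots
$$

The triple with index $0$ is the test point.

**Risk and Value.** A decision rule outputs an action $a$ and has risk $\mathbb E L(y_0,a)$. Let $\mathcal V_n$ be the least risk of a rule that sees $(x_i,y_i)_{i=1}^n$ and $x_0$. Let $\mathcal V^\phi_n$ be the least risk of a rule that sees $(z_i,y_i)_{i=1}^n$ and $z_0$. Decoding every instance and running the best raw rule gives

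$$
\mathcal V_N^\phi-\mathcal V_n\le(n+1)\epsilon\qquad\text{for all }N\ge n. \tag{1}
$$

In this normalization, theorem 3 of van Rooyen and Williamson (2014) says that the supremum of $\mathcal V_0^\phi-\mathcal V_0$ over all problems is $\epsilon$. It is attained by the task $y=x$ with the 0-1 loss.

## 3 Generic Features for Learning

**Definition 1 (Learning Gap).** *For $\eta\ge0$,*

$$
G_\phi(\eta)=\sup_{n\ge0}\ \sup_{\text{supervised problems}}\ \Big(\mathcal V^\phi_{\lfloor(1+\eta)n\rfloor}-\mathcal V_n\Big).
$$

Only $\pi_X$ and $\phi$ are held fixed. The function $G_\phi$ is nonincreasing, and $\epsilon\le G_\phi(\eta)\le1$. A small learning gap means that the features preserve every learning curve, up to a small vertical shift and a horizontal stretch by $1+\eta$.

The guarantee does not require belief in a prior. Fix the tasks, the loss and any algorithm $d$ that uses $n$ raw examples. Apply the minimax theorem to the difference between the risks of an encoded rule $d'$ and of $d$, which is affine in each of $\pi$ and $d'$. This gives one randomized $d'$, using $\lfloor(1+\eta)n\rfloor$ encoded examples, whose risk exceeds that of $d$ by at most $G_\phi(\eta)$ at every $\theta$.

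## 4 Analysis of the Learning Gap

Our answers involve the inverse of the sharp form of Pinsker's inequality (Fedotov et al., 2003),

$$
\psi(\kappa)=\max\{\alpha-\beta:\ \mathrm{kl}(\alpha,\beta)\le\kappa\}.
$$

It is nondecreasing, concave and continuous. The choices $\alpha=1$ and $\alpha=1/2$, together with Pinsker's inequality, give

$$
\max\Big\{1-e^{-\kappa},\ \tfrac12\sqrt{1-e^{-2\kappa}}\Big\}\le\psi(\kappa)\le\sqrt{\kappa/2}. \tag{2}
$$

The three theorems and the corollary of this section are proved in the appendix.

### 4.1 Deterministic Features

Encoding harms both the training set and the test point. The following convex program accounts for the two effects together.

**Definition 2.** *For $\kappa\ge0$ let*

$$
\Gamma_\phi(\kappa)=\max_{r,q}\ \mathbb E_z\Big[\sum_{x\in X}r(x|z)-\max_{x\in X}q(x|z)\Big],
$$

*where $r,q:Z\rightsquigarrow X\cup\{*\}$ satisfy $r(x|z)\le p(x|z)$ for $x\in X$ and $\mathbb E_zD(r(\cdot|z)\,\|\,q(\cdot|z))\le\kappa$.*

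One has

$$
\max\{\epsilon,\psi(\kappa)\}\le\Gamma_\phi(\kappa)\le\epsilon+\psi(\kappa). \tag{3}
$$

For the lower bounds take $r=q=p$, or take $r=\alpha p$ and $q=\beta p$ on $X$. For the upper bound put $\alpha=\mathbb E_z r(\hat x(z)|z)$ and $\beta=\mathbb E_z q(\hat x(z)|z)$. The objective is then at most $\epsilon+\alpha-\beta$, and $\mathrm{kl}(\alpha,\beta)\le\kappa$ by data processing.

**Theorem 1.** *For every feature map and every $\eta>0$,*

$$
G_\phi(\eta)\le\Gamma_\phi\!\left(\frac{H(X|Z)}{\eta}\right),
$$

*with equality if $\phi$ is deterministic. For every feature map with $\epsilon>0$, $G_\phi(0)=1$.*

In particular every deterministic feature map satisfies

$$
\psi(H/\eta)\le G_\phi(\eta)\le\epsilon+\sqrt{H/2\eta}.
$$

By (2) and $\epsilon\le H$, for fixed $\eta$ and uniformly over deterministic maps,

$$
G_\phi(\eta)=(1+o(1))\sqrt{H/2\eta}\qquad\text{as }H\to0. \tag{4}
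$$

Entropy appears because a badly encoded example can do harm far from its own instance. Each raw example may carry $H$ nats about the task that its encoding hides, and those nats may determine how to predict everywhere else. The $\eta n$ extra examples have to make up for $nH$ missing nats.

### 4.2 Randomized Features

Conditional entropy is too pessimistic for randomized features. An encoder that occasionally erases its input can have enormous $H$, yet a learner with spare examples can ignore the erasures. The right quantity lets each instance drop its worst encodings.

**Definition 3 (Trimmed Entropy).**

$$
H_\eta(\phi)=\min\Big\{\mathbb E_{x\sim\pi_X}\mathbb E_{z\sim\phi'(x)}\,\imath(x,z)\ :\ \phi':X\rightsquigarrow Z,\quad \phi'\le(1+\eta)\phi\Big\},
$$

*where the inequality is entrywise and $\imath$ is computed from $\phi$.*

To calculate it, average $\imath(x,\cdot)$ over the lowest $1/(1+\eta)$ of its distribution, separately for each $x$, and then average over $x$. Always $H_\eta\le H$. If $\phi$ is deterministic there is nothing to trim and $H_\eta=H$.

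**Theorem 2.** *For $0<\delta<\eta$ there is a constant $C$, depending only on $\delta$ and $\eta$, such that for all $\pi_X$ and all feature maps*

$$
\psi\!\left(\frac{(H_\eta-2(1+\eta)\epsilon)_+}{\eta}\right)\ \le\ G_\phi(\eta)\ \le\ \psi\!\left(\frac{H_\delta}{\delta}\right)+C\sqrt{\epsilon\ln(e/\epsilon)}.
$$

Consider a sequence of feature maps $\phi_j$, whose spaces and marginals may vary. Suppose $\epsilon_j\to0$ and $H_\eta(\phi_j)\to\mathcal H(\eta)\in[0,\infty]$ for every $\eta>0$. Letting $\delta\uparrow\eta$ in theorem 2 shows that

$$
G_{\phi_j}(\eta)\to\psi(\mathcal H(\eta)/\eta)
$$

at every continuity point of $\mathcal H$, with $\psi(\infty)=1$. We also obtain a counterpart, for learning, of the characterization of generic features.

**Corollary.** *For any sequence of feature maps, $G_{\phi_j}(\eta)\to0$ for every $\eta>0$ if and only if $H_\eta(\phi_j)\to0$ for every $\eta>0$. For deterministic maps the condition is $H(X_j|Z_j)\to0$.*

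### 4.3 Problems with Few Labels

The extremal problems above use large label sets. Let $G_k(\epsilon,\eta)$ be the supremum in definition 1, restricted to problems with $|Y|=k$ and taken also over all $X$, $\pi_X$ and $\phi$ with reconstruction error at most $\epsilon$.

**Theorem 3.** *For all $k\ge2$, $0<\epsilon\le1/2$ and $\eta>0$, up to absolute constant factors,*

$$
G_k(\epsilon,\eta)\asymp\min\left\{1,\ \epsilon+\sqrt{\frac\epsilon\eta\,\ln\Big(k+\frac1\eta\Big)}\right\}.
$$

*The lower bound holds already for deterministic features and the 0-1 loss.*

Thus in binary classification, features with reconstruction error $\epsilon$ can cost order $\sqrt\epsilon$ even after the training set is doubled. To recover the order $\epsilon$ guarantee that holds for a known task, it is necessary and sufficient to multiply the sample size by order $1/\epsilon$.

### 4.4 Relation to other Work

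**Infomax.** The principle of Linsker (1988) recommends minimizing $H(X|Z)$. Van Rooyen and Williamson (2014, 2015) justify it as minimizing an upper bound on the reconstruction error. By (4), for nearly lossless deterministic features it is, to first order, the same as minimizing the learning gap.

**Excess Risk of Features.** Györfi et al. (2023) bound the loss from a transformation when the joint distribution is known. Uzan and Weinberger (2024) and Hu et al. (2026) study representations that must serve a prescribed class of tasks. Dubois et al. (2022) characterize encoders that are optimal at finite sample sizes for tasks with a given invariance. We place no restriction on the tasks and compare whole learning curves.

**Bayesian Learning Curves.** The chain rule argument in lemma 1 follows Haussler et al. (1994) and Xu and Raginsky (2022), who compare a learner with one that knows the task. The bound $\epsilon+\sqrt{H/2\eta}$ is an adaptation of their method, in which the raw instances act as privileged information in the sense of Vapnik and Vashist (2009). The upper bound of theorem 3 uses the idea of guessing a clean subsample and validating on further data, as Hopkins et al. (2022) do for malicious noise.

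**Secrecy.** Our lower bounds are built from wiretap codes (Csiszár and Körner, 1978) and one-time pads, with the encoded learner as the eavesdropper. They exhibit an all-or-nothing transition like that of Niles-Weed and Zadik (2020). The quantity in lemma 3 is a form of the privacy funnel objective (Makhdoumi et al., 2014).

### 4.5 Feature Hierarchies

For a chain of deterministic maps $X=Z_0\to Z_1\to\dots\to Z_\ell$, the chain rule gives $H(X|Z_\ell)=\sum_iH(Z_{i-1}|Z_i)$. Evaluate each layer $\phi_i$ under the marginal of its own input. As the total entropy tends to zero, (4) gives

$$
G_{\phi_\ell\circ\dots\circ\phi_1}(\eta)^2=(1+o(1))\sum_{i=1}^\ell G_{\phi_i}(\eta)^2 .
$$

Learning gaps add in squares, and one supply of extra examples serves all the layers.

### 4.6 Reconstruction can Succeed when Learning Fails

Let $\pi_X$ be uniform on $M$ points, with $\epsilon<1/2$ and $\epsilon M$ an integer.

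**Pairing.** Merge $\epsilon M$ disjoint pairs of points. The reconstruction error is $\epsilon$, the least possible with $(1-\epsilon)M$ feature values. Here $H=2\epsilon\ln2$, so $G_\phi(\eta)\le\epsilon+\sqrt{\epsilon\ln2/\eta}$ for all $M$.

**Lumping.** Merge $\epsilon M+1$ points into one. This is also an optimal autoencoder, with the same size and the same error. Now $H\ge\epsilon\ln(\epsilon M)$, so $G_\phi(\eta)\ge1-(\epsilon M)^{-\epsilon/\eta}$. This tends to $1$ as $M\to\infty$, for every fixed $\epsilon$ and $\eta$.

**Erasure.** Erase $x$ with probability $\epsilon$. The reconstruction error and the entropy $H=\epsilon\ln M$ are asymptotically those of lumping. However $H_\delta=0$ once $(1+\delta)(1-\epsilon)\ge1$. For fixed $\eta>0$ the learning gap therefore tends to zero with $\epsilon$, uniformly in $M$.

## 5 Concluding Remarks and Future Work

Reconstruction error measures what features cost a decision maker who knows the task. When the task must be learnt, the cost is measured by conditional entropy, trimmed to allow for encoder noise.

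Three questions remain open. For randomized features our formula is exact only as $\epsilon\to0$, and we do not know the learning gap of a fixed noisy kernel. Our upper bounds ignore computation, so the gap for efficient learners may be larger. Finally, the extremal task families are random codes, and it would be useful to know which structured families allow a gap of order $\epsilon$.

## Appendix

### A.1 Replacing Advice by Examples

**Lemma 1.** *Fix a supervised problem and a feature map $\phi$. Let $(S,U)$ be finite random variables that, given $\theta$, are independent of the triples $(x_i,z_i,y_i)_{i\ge0}$. Suppose $I(\theta;U|S)\le(m+1)\kappa$. If a rule based on $(S,U,x_0)$ has risk $R$, then some rule based on $S$, $(z_i,y_i)_{i=1}^m$ and $z_0$ has risk at most $R+\Gamma_\phi(\kappa)$.*

When we apply the lemma, $S$ is an initial part of the training set, and the triples are the test point and the unused examples.

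**Proof.** We may take the given rule $d(S,U,x_0)$ to be deterministic. Put $S_j=(S,(z_i,y_i)_{i=1}^j)$. By the chain rule and data processing,

$$
\sum_{j=0}^m I(U;z_{j+1},y_{j+1}|S_j)=I(U;S_{m+1}|S)\le I(U;\theta|S).
$$

Some term is at most $\kappa$. Exchanging the triples $0$ and $j+1$, we obtain $j\le m$ with $I(U;z_0,y_0|S_j)\le\kappa$.

Draw $U'$ from the conditional law of $U$ given $S_j$, using fresh randomness. The relative entropy of the law of $(S_j,U,z_0,y_0)$ from that of $(S_j,U',z_0,y_0)$ is this mutual information. Define a kernel into $X\cup\{*\}$ by

$$
K(x|s,u,z,y)=\Pr(x_0=x\mid S_j=s,U=u,z_0=z,y_0=y)\,\big(1-L(y,d(s,u,x))\big).
$$

Here $d$ reads only the $S$ component of $s$. The remaining mass goes to $*$, as does all the mass when the conditioning event is null. Put

$$
r(\cdot|z)=\mathbb E[K(\cdot|S_j,U,z_0,y_0)\mid z_0=z],\qquad q(\cdot|z)=\mathbb E[K(\cdot|S_j,U',z_0,y_0)\mid z_0=z].
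$$

Data processing gives $\mathbb E_zD(r(\cdot|z)\|q(\cdot|z))\le\kappa$. Also

$$
r(x|z)=\mathbb E\big[\mathbb 1(x_0=x)\big(1-L(y_0,d(S,U,x_0))\big)\mid z_0=z\big],
$$

so $r\le p$ on $X$ and $\mathbb E_z\sum_xr(x|z)=1-R$. Bounding the probability in $K$ by one gives

$$
q(x|z)\le\mathbb E[1-L(y_0,d(S,U',x))\mid z_0=z].
$$

The new rule draws $U'$, picks $x\in X$ maximizing $q(x|z_0)$, and plays $d(S,U',x)$. Its risk is at most $1-\mathbb E_z\max_xq(x|z)$. Since $(r,q)$ is feasible in definition 2, this is at most $R+\Gamma_\phi(\kappa)$. ∎

### A.2 Building Hard Problems from Keys

A *keyed problem* has a key $w\sim\mu$ independent of $(x,z)$, a label $y$ drawn from $(w,x)$ by a Markov kernel, and a loss $L:Y\times A\to[0,1]$. Its *gap* and *surplus* are

$$
g=\min_d\mathbb EL(y,d(z))-\min_d\mathbb EL(y,d(w,x)),\qquad \Sigma=I(w;y|x)-(1+\eta)I(w;y|z).
$$

We need two standard facts. Take a finite memoryless channel whose mutual information under the input law $\mu$ is $I$. Draw $K_\ell$ codewords of length $\ell$ with independent letters from $\mu$, and send a uniformly chosen one. Let $\ell\to\infty$.

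- **Random coding** (Shannon, 1948). If $\limsup\ell^{-1}\ln K_\ell<I$, the chosen index can be recovered from the codebook and the output with error probability tending to zero.
- **Soft covering** (Wyner, 1975; Han and Verdú, 1993). If $\liminf\ell^{-1}\ln K_\ell>I$, the expected variational distance between the output law given the codebook and the i.i.d. output law tends to zero.

**Lemma 2.** *If a keyed problem has $\Sigma>0$, then $G_\phi(\eta)\ge g$. The same lower bound is approached by problems with label set $Y$ and loss $L$ on instance spaces $X\times J$, with a uniform independent second coordinate and features $\phi\times\mathrm{id}_J$.*

**Proof.** Choose $B$ with $(1+\eta)I(w;y|z)<B<I(w;y|x)$. Let $N=\lfloor(1+\eta)n\rfloor$, $|J|=(N+1)^3$ and $|\Theta|=\lceil e^{nB}\rceil$, with a uniform prior. Draw a table $(w_{\theta j})$ with independent entries from $\mu$.

Each table defines a problem, known to both learners. Given $x$, task $\theta$ draws $j\in J$ uniformly, draws $y$ from $(w_{\theta j},x)$, and outputs the label $(j,y)$. An action is a function $f:J\to A$, with loss $L(y,f(j))$. Choosing such a function is the same as choosing an action after seeing $j_0$. Moving $j$ from the label to the instance therefore changes neither value, so it suffices to prove the first claim.

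The indices $j_0,\dots,j_N$ are distinct with probability tending to one as $n\to\infty$. Given distinct indices, the corresponding columns of the table form a random codebook. Since $w$ is independent of $(x,z)$, the channels $w\mapsto(x,y)$ and $w\mapsto(z,y)$ have mutual informations $I(w;y|x)$ and $I(w;y|z)$.

By random coding at length $n$, the raw learner recovers $\theta$, and hence $w_{\theta j_0}$, with probability tending to one. Averaging over tables,

$$
\mathbb E\,\mathcal V_n\le\min_d\mathbb EL(y,d(w,x))+o(1).
$$

By soft covering at length $N+1$, the law of $(z_i,y_i)_{i=0}^N$ given the table and the indices is within expected variational distance $o(1)$ of the i.i.d. law. Under the i.i.d. law the training set is independent of $(z_0,y_0)$. Hence

$$
\mathbb E\,\mathcal V^\phi_N\ge\min_d\mathbb EL(y,d(z))-o(1).
$$

So some table has $\mathcal V_N^\phi-\mathcal V_n\ge g-o(1)$. ∎

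**Padding.** Let $\nu$ be a distribution with positive rational entries on a set $\mathcal C$ of colours. Choose $M$ and a colouring $\chi:\mathbb Z_M\to\mathcal C$ with proportions $\nu$. To *pad* a colour $c$ with a uniform key $w\in\mathbb Z_M$, draw $v$ uniformly from $\chi^{-1}(c)$ and output $\tilde v=v+w$. If $c\sim\rho$ is independent of $w$, then $\tilde v$ is uniform and

$$
I(w;\tilde v)=\ln M-H(v)=D(\rho\|\nu). \tag{5}
$$

**Lemma 3.** *Let $\eta>0$. Let $(\rho_x)_{x\in X}$ and $\nu$ be distributions on a finite set, with each $D(\rho_x\|\nu)$ finite. Put $\bar\rho_z=\sum_xp(x|z)\rho_x$ and*

$$
\Sigma_0=\mathbb E_xD(\rho_x\|\nu)-(1+\eta)\,\mathbb E_zD(\bar\rho_z\|\nu).
$$

*Then $G_\phi(\eta)\ge\psi((\Sigma_0)_+/\eta)$.*

**Proof.** Assume $\Sigma_0>0$, and choose $\alpha,\beta$ with $\eta\,\mathrm{kl}(\alpha,\beta)<\Sigma_0$. Given $x$, draw a colour from $\rho_x\otimes\mathrm{Bernoulli}(\alpha)$. Pad it using a positive rational approximation of $\nu\otimes\mathrm{Bernoulli}(\beta)$, and let the label be $\tilde v$. Apply (5) given $x$ and given $z$. As the approximation improves, the surplus tends to $\Sigma_0-\eta\,\mathrm{kl}(\alpha,\beta)>0$.

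An action $w'\in\mathbb Z_M$ has loss $0$ if the second coordinate of $\chi(\tilde v-w')$ is $1$, and loss $1$ otherwise. The action $w$ succeeds with probability $\alpha$. Given only $z$ the label is uniform, so every action succeeds with probability tending to $\beta$. Lemma 2 gives $G_\phi(\eta)\ge\alpha-\beta$, and continuity of $\psi$ finishes the proof. ∎

### A.3 Proof of Theorem 1

**Proof (Upper Bound).** Let $S$ be the first $n$ encoded examples and $U=(x_1,\dots,x_n)$. Then $I(\theta;U|S)\le H(U|S)\le nH$. With $m=\lfloor\eta n\rfloor$ we have $nH\le(m+1)H/\eta$. Apply lemma 1 to the best raw rule. ∎

**Proof (Equality).** Let $\phi$ be deterministic. If $H=0$ both sides vanish, so assume $H>0$. Take $(r,q)$ feasible for $\Gamma_\phi(H/\eta)$. By mixing slightly with $(p,p)$ we may assume that the divergence constraint is strict, at an arbitrarily small cost in the objective.

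Use the colours $X\times\{0,1\}$, and put

$$
\rho_z(x,1)=r(x|z),\qquad\rho_z(x,0)=p(x|z)-r(x|z),\qquad\nu_z(x,1)=q(x|z).
$$

Let $\nu_z$ spread its remaining mass $q(*|z)$ over $X\times\{0\}$ in proportion to $\rho_z$, or arbitrarily if $r(*|z)=0$. Then $D(\rho_z\|\nu_z)=D(r(\cdot|z)\|q(\cdot|z))$. Perturb the $\nu_z$ slightly to be positive and rational, keeping $\kappa:=\mathbb E_zD(\rho_z\|\nu_z)<H/\eta$. Choose colourings $\chi_z$ of a common $\mathbb Z_M$ with proportions $\nu_z$.

Given $x$, compute $z=\phi(x)$. This is the step that needs determinism. Choose the colour $(x,1)$ with probability $r(x|z)/p(x|z)$, and $(x,0)$ otherwise. Pad it using $\chi_z$, and output $y=(z,\tilde v)$.

Given $z$ the colour has law $\rho_z$, so $I(w;y|z)=\ln M-H(v|z)=\kappa$. Since $(z,v)$ determines $x$,

$$
I(w;y|x)=\ln M-H(v|x)=\kappa+I(v;x|z)=\kappa+H.
$$

The surplus is therefore $H-\eta\kappa>0$.

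An action $(w',x')\in\mathbb Z_M\times X$ has loss $0$ if $\chi_z(\tilde v-w')=(x',1)$, and loss $1$ otherwise. The action $(w,x)$ succeeds with probability $\mathbb E_z\sum_xr(x|z)$. Given only $z$ the variable $\tilde v$ is uniform, so the best success probability is $\mathbb E_z\max_x\nu_z(x,1)$. Apply lemma 2 and let the perturbations vanish to obtain $G_\phi(\eta)\ge\Gamma_\phi(H/\eta)$. ∎

**Proof (No Extra Examples).** Let $\phi$ be any feature map with $\epsilon>0$, so that $H>0$. In lemma 3 take $\rho_x=\delta_x$ and $\nu=\pi_X$. Then $\Sigma_0=H-\eta I(X;Z)$, and

$$
G_\phi(0)\ge G_\phi(\eta)\ge\psi\big((H/\eta-I(X;Z))_+\big)\to1\qquad\text{as }\eta\downarrow0.\qquad∎
$$

### A.4 Proof of Theorem 2

**Proof (Lower Bound).** Write $\lambda=1+\eta$. Let $t_x\ge0$ be the least $t$ with $\Pr_{z\sim\phi(x)}(\imath(x,z)\le t)\ge1/\lambda$. In definition 3 we may choose $\phi'(x)$ equal to $\lambda\phi(x)$ on $\{\imath<t_x\}$, with its remaining mass on $\{\imath=t_x\}$. This gives

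$$
H_\eta\le\mathbb E\big[t_x-\lambda\,(t_x-\imath(x,z))_+\big]. \tag{6}
$$

Let $\nu$ be the law of a random set $c\subseteq X$ that contains each $x$ independently with probability $e^{-t_x}$. Let $\rho_x$ be $\nu$ conditioned on $x\in c$. Then $D(\rho_x\|\nu)=t_x$, and

$$
\frac{\bar\rho_z(c)}{\nu(c)}=\sum_{x'\in c}p(x'|z)e^{t_{x'}}.
$$

Under $\rho_x$ this ratio has mean $p(x|z)e^{t_x}+1-p(x|z)$. Use Jensen's inequality, and then $\ln(a+b)\le(\ln a)_++b$ for $a>0$ and $b\ge0$:

$$
\mathbb E_zD(\bar\rho_z\|\nu)\le\mathbb E\ln\big(p(x|z)e^{t_x}+1-p(x|z)\big)\le\mathbb E(t_x-\imath(x,z))_++\mathbb E[1-p(x|z)].
$$

The last term is at most $1-\mathbb E_z\,p(\hat x(z)|z)^2\le2\epsilon$. With (6) this gives $\Sigma_0\ge H_\eta-2\lambda\epsilon$, and lemma 3 applies. ∎

For the upper bound we first tell the learner which examples were trimmed. We then show that this advice is cheap to remove.

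**Proof (Upper Bound).** By (1) we may assume $n\ge1$ and $\epsilon>0$. Let $\phi'$ attain $H_\delta$, put $\sigma=1/(1+\delta)$, and write $\phi=\sigma\phi'+(1-\sigma)\phi''$. The kernel $\phi''$ has reconstruction error at most $\epsilon/(1-\sigma)$.

*Mark* example $i$, writing $b_i=1$, with probability $\sigma\phi'(z_i|x_i)/\phi(z_i|x_i)$, using fresh randomness. The marks are independent Bernoulli$(\sigma)$ variables, independent of $\theta$ and of all $(x_i,y_i)$. Given the marks, marked examples are encoded by $\phi'$ and the others by $\phi''$.

*Step 1.* Let $S$ consist of $n$ examples encoded by $\phi'$, and let $U$ be their instances. Entropy is at most cross entropy, so $I(\theta;U|S)\le nH_\delta$. Apply lemma 1 to the best raw rule, with the feature map $\phi''$ and $m=\lfloor\delta n\rfloor$. By (3) we obtain a rule with risk at most

$$
R_1=\mathcal V_n+\psi(H_\delta/\delta)+\epsilon/(1-\sigma).
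$$

It uses $n$ marked examples, $\lfloor\delta n\rfloor$ unmarked examples and a draw from $\phi''(x_0)$.

*Step 2.* Put $\zeta=(\eta-\delta)/2$ and $n_1=\lfloor(1+\delta+\zeta)n\rfloor$. Now let $S$ be the first $n_1$ encoded examples and let $U$ be their marks. The expected numbers of marked and unmarked examples are at least $n+\sigma(\zeta n-1)$ and $\delta n+(1-\sigma)(\zeta n-1)$. Both counts have variance at most $n_1/4$.

By Chebyshev's inequality there are enough of each kind except with probability $C_1/n$, where $C_1$ depends only on $\delta,\eta$ and is enlarged to cover $n<2/\zeta$. So a rule based on $(S,U,x_0)$ has risk at most $R_1+C_1/n$.

*Step 3.* We have $H(U|S)\le n_1H(b|z)$. Conditioning also on the instances gives $H(U|S,\theta)\ge n_1H(b|x,z)$. Hence $I(\theta;U|S)\le n_1I(x;b|z)$. With $f=\mathbb 1(x\ne\hat x(z))$,

$$
I(x;b|z)=I(f;b|z)+I(x;b|z,f)\le h(\epsilon)+\epsilon\ln2\le2\epsilon\ln(e/\epsilon).
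$$

Let $N=\lfloor(1+\eta)n\rfloor$, so that $N-n_1+1>\zeta n$. Lemma 1 with the feature map $\phi$ and $m=N-n_1$, followed by (2) and (3), gives

$$
\mathcal V^\phi_N\le R_1+\frac{C_1}n+\epsilon+\sqrt{(1+\eta)\,\epsilon\ln(e/\epsilon)/\zeta}.
$$

This proves the claim for $n\ge\epsilon^{-1/2}$. For smaller $n$, (1) gives $\mathcal V_N^\phi-\mathcal V_n\le\epsilon+\sqrt\epsilon$. ∎

**Proof of the Corollary.** If $x\ne\hat x(z)$ then $\imath(x,z)\ge\ln2$. The decomposition of $\phi$ above therefore gives $\epsilon\le H_\delta/\ln2+\delta$ for every $\delta>0$. If all the trimmed entropies tend to zero, then so does $\epsilon_j$, and the upper bound with $\delta=\eta/2$ gives $G_{\phi_j}(\eta)\to0$.

Conversely, if $G_{\phi_j}(\eta)\to0$ then $\epsilon_j\to0$, because $\epsilon\le G_\phi$. The lower bound and (2) then force $H_\eta(\phi_j)\to0$. ∎

### A.5 Proof of Theorem 3

**Proof (Upper Bound).** The claimed bound increases with $\epsilon$, so let $\epsilon$ be the actual reconstruction error. Put $\gamma=\min\{\eta,1\}$ and $\tau=\gamma/10$. If $\epsilon>\tau$, the claimed order is at least an absolute constant and there is nothing to prove. Assume $\epsilon\le\tau$ and, by (1), $n\ge1$.

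*Keep* an example with probability $1-\tau$ if $x_i=\hat x(z_i)$, and never otherwise. The indicators $b_i$ of keeping are i.i.d. and independent of $\theta$. Their mean is $\sigma=(1-\tau)(1-\epsilon)\ge1-\gamma/5$, so $1/\sigma\le1+\gamma/4$. The index $T$ of the $n$th kept example satisfies

$$
\mathbb ET=n/\sigma\le(1+\gamma/4)n,\qquad\operatorname{Var}T=n(1-\sigma)/\sigma^2\le5\gamma n/16.
$$

With $n_1=\lfloor(1+\eta/2)n\rfloor$, Chebyshev's inequality gives $\Pr(T>n_1)\le5/(\eta n)$.

Let $S$ be the first $n_1$ encoded examples and let $U_1=(b_i)_{i\le\min(T,n_1)}$. Draw $n$ auxiliary triples $(x'_t,z'_t,y'_t)$, independently given $\theta$. Let $U_2$ list $(t,x'_t,y'_t)$ for those $t$ with $x'_t\ne\hat x(z'_t)$.

When $T\le n_1$, fill each unlisted position $t$ with the $t$th kept example, decoded. Given $\theta$ and the $b_i$, the kept examples are i.i.d. with the law of $(x,y)$ conditioned on correct decoding. The completed list therefore has exactly the law of $n$ raw examples. So a rule based on $(S,U_1,U_2,x_0)$ has risk at most $\mathcal V_n+5/(\eta n)$.

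It remains to bound the information in $U_1$ and $U_2$. Let $Q$ be the law of i.i.d. Bernoulli$(1-\tau)$ variables stopped by the same rule as $U_1$. Then $I(\theta;U_1|S)$ is at most the expected relative entropy from $Q$ of the law of $U_1$ given $\theta$ and the first $n_1$ triples. The log likelihood ratio is $\ln(1/\tau)$ times the number of wrongly decoded examples up to time $\min(T,n_1)$. By Wald's identity,

$$
I(\theta;U_1|S)\le\epsilon\,\mathbb ET\,\ln(1/\tau)\le\tfrac54n\epsilon\ln(1/\tau).
$$

The positions and instances in $U_2$ are independent of $(\theta,S,U_1)$, and $U_2$ contains $n\epsilon$ labels on average. Hence $I(\theta;U_2|S,U_1)\le n\epsilon\ln k$.

Let $N=\lfloor(1+\eta)n\rfloor$, so that $N-n_1+1>\eta n/2$. Lemma 1, (2) and (3) give

$$
\mathcal V_N^\phi-\mathcal V_n\le\frac5{\eta n}+\epsilon+\sqrt{\frac\epsilon\eta\Big(\frac54\ln\frac1\tau+\ln k\Big)}.
$$

By (1) the difference is also at most $\epsilon+n\epsilon$. The result follows, since $\min\{5/(\eta n),n\epsilon\}\le\sqrt{5\epsilon/\eta}$ and $\ln(1/\tau)=O(\ln(k+1/\eta))$. ∎

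**Proof (Lower Bound).** We assemble a keyed problem with labels $\{0,\dots,k-1\}$ and the 0-1 loss from blocks of instances. Different blocks have different features and independent uniform keys, so their contributions to the gap and to the surplus add.

- *Block P* is one instance of mass $1/2$. Its label is a key bit flipped with probability $1/2-t$, where $0\le t\le1/2$. It contributes gap $t/2$ and surplus $-\frac\eta2\mathrm{kl}(\frac12+t,\frac12)\ge-2\eta t^2$.
- *Block A* has mass $\epsilon$ and consists of $k$ equally likely instances sharing one feature. Its label is $x+w$ modulo $k$. It contributes reconstruction error at most $\epsilon$, gap $\epsilon(1-1/k)\ge\epsilon/2$ and surplus $\epsilon\ln k$.
- *Block B* is available when $2\epsilon\le\eta\le1/2$. It has mass $\epsilon/\eta$ and consists of two instances sharing one feature, with conditional probabilities $1-\eta$ and $\eta$. Its label is $x+w$ modulo $2$. It contributes reconstruction error $\epsilon$, gap $\epsilon/(2\eta)\ge\epsilon/2$ and surplus
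$$
\frac\epsilon\eta\big(\ln2-(1+\eta)(\ln2-h(\eta))\big)\ge\epsilon\ln\frac1{2\eta}.
$$

Use P together with one of A and B. Put any remaining mass on one instance with its own feature and a constant label. Let $\Sigma_1$ be the surplus of the chosen block. The total surplus is positive whenever $2\eta t^2<\Sigma_1$.

The second form of lemma 2 preserves the labels, the loss, the reconstruction error and the determinism of the features. Therefore

$$
G_k(\epsilon,\eta)\ge\frac\epsilon2+\frac12\min\Big\{\frac12,\sqrt{\frac{\Sigma_1}{2\eta}}\Big\}.
$$

If $\eta<2\epsilon$, block A makes this at least an absolute constant. Otherwise the better available block has

$$
\Sigma_1\ge\epsilon\ln\max\Big\{k,\frac1{2\eta}\Big\}\ge\frac\epsilon3\ln\Big(k+\frac1\eta\Big),
$$

which gives the claimed order. ∎
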